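# Uniform Conservative Identification in the Limit of k-Valued Categorial Grammars is EXPTIME-complete

Claude

*Autonomous unpublished manuscript*

## Abstract

In (Kanazawa, 1998) conservative learning functions were given for the $k$-valued, least-valued and least cardinality categorial grammars. Work on the complexity of learning these classes from structures, beginning with (Costa Florêncio, 2000), set conservatism aside and obtained NP-hardness results. This paper asks what conservatism itself costs.

We show that learning the $k$-valued grammars responsively, consistently, prudently and conservatively, by one function for all $k$, is EXPTIME-complete, even with one symbol and forward application only. Polynomial update-time is therefore impossible, with no complexity assumption. Without conservatism it is possible if and only if P = NP. The exponential lower bound also applies to Kanazawa's conservative functions for the other two classes.

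For arbitrary learning functions, those two classes turn out to be easier. They can be learned responsively, consistently and prudently with polynomial update-time, so the NP-hardness claimed for them needs a further hypothesis. They can be so learned conservatively if and only if P = NP.

## 1 Identification in the Limit

We use the model of (Gold, 1967), with structures as data. A grammar $G$ generates a set of structures $\mathrm{FL}(G)$, defined in Section 2. A *text* for a nonempty language is an infinite sequence listing exactly its members, and a *sample* is a finite nonempty set of structures. The set of members of a sequence $\sigma$ is $\mathrm{rng}(\sigma)$.

A learning function $\varphi$ maps nonempty finite sequences to grammars. It *learns* a class $\mathcal G$ if, for every $G\in\mathcal G$ and every text for $\mathrm{FL}(G)$, its conjectures settle on one grammar for $\mathrm{FL}(G)$. We say that $G$ *covers* $L$ if $L\subseteq\mathrm{FL}(G)$.

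### 1.1 Constraints on Learning Functions

The first definition collects the three constraints imposed in (Costa Florêncio, 2000).

**Definition 1 (Admissible Learning)** *A function $\varphi$ that learns $\mathcal G$ is* admissible *for $\mathcal G$ if it is*

- responsive: *$\varphi(\sigma)$ is defined whenever some member of $\mathcal G$ covers $\mathrm{rng}(\sigma)$;*
- consistent: *in that case $\varphi(\sigma)$ covers $\mathrm{rng}(\sigma)$;*
- prudent: *all values of $\varphi$ belong to $\mathcal G$.*

**Definition 2 (Conservative Learning)** *A function $\varphi$ is* conservative *if $s\in\mathrm{FL}(\varphi(\sigma))$ implies $\varphi(\sigma s)=\varphi(\sigma)$.*

A grammar $G\in\mathcal G$ is *descriptive* of a sample $D$ if it covers $D$ and no $G'\in\mathcal G$ satisfies $D\subseteq\mathrm{FL}(G')\subsetneq\mathrm{FL}(G)$. This notion and its connection with conservatism go back to (Angluin, 1980a; 1980b).

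**Proposition 3** *Let $\varphi$ be admissible for $\mathcal G$ and conservative. If some member of $\mathcal G$ covers $\mathrm{rng}(\sigma)$, then $\varphi(\sigma)$ is descriptive of $\mathrm{rng}(\sigma)$.*

**Proof:** Otherwise take $G'$ as in the definition. On a text for $\mathrm{FL}(G')$ that begins with $\sigma$, the function keeps the wrong conjecture $\varphi(\sigma)$ forever. □

### 1.2 Time Complexity of Conservative Learning

Write $\|D\|$ and $\|\sigma\|$ for the number of symbol occurrences in a sample or sequence. The *update-time* of $\varphi$ is the time needed to compute $\varphi(\sigma)$, as a function of the size of $\sigma$.

A bound on update-time alone means little, since work can be postponed until more input has arrived (Pitt, 1989). The criterion of Angluin (1980a; 1980b) combines polynomial update-time with consistency and conservatism. In (Case and Kötzing, 2009) it was shown that even this does not always prevent postponement. Upper bounds under the criterion should therefore be read with care. Lower bounds are not affected.

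In (Costa Florêncio, 2000) the criterion was discussed and conservatism was dropped from it. That paper reduced vertex cover to admissible learning of the $k$-valued grammars by one function for all $k$. It also stated NP-hardness for the least-valued, least cardinality and minimal grammars. Each fixed $k\ge2$ was treated in (Costa Florêncio, 2001). In (Costa Florêncio and Fernau, 2012) the results were sharpened to W[2]-hardness, and tractable parameterizations were found. These bounds come from the difficulty of fitting a grammar to a sample, and they exclude polynomial time only under complexity assumptions.

The results of this paper give the following table.

| Task | Admissible | Admissible and conservative |
|---|---|---|
| $k$-valued, with $k$ in the input | polynomial iff P = NP | **EXPTIME-complete** |
| least-valued or least cardinality, every conjecture least for the data | polynomial iff P = NP | **EXPTIME-complete** |
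| least-valued or least cardinality | **polynomial** | **polynomial iff P = NP** |

The NP-hardness in the two plain entries is due to the earlier work. We call a task *EXPTIME-hard* if, for every function performing it, any problem in EXPTIME can be decided by inspecting its conjecture on one input built in polynomial time. It is *EXPTIME-complete* if, in addition, some such function has update-time $2^{n^{O(1)}}$.

Our lower bounds hold for every nonempty alphabet. Our upper bounds hold even when the size of the alphabet is unbounded.

## 2 Classical Categorial Grammar and Structure Languages

*Types* are built from primitive types, one of which is $t$, with the operators $/$ and $\backslash$. A *grammar* is a finite set of assignments $c\mapsto T$ of types to symbols. The assigned types are called *lexical*. We write $|G|_c$ for the number of types assigned to $c$, and $|G|$ for the number of assignments.

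A *structure* is a symbol, or has the form $\mathtt{fa}(s,s')$ or $\mathtt{ba}(s',s)$ for structures $s,s'$. A symbol has its lexical types. Suppose $s'$ has type $A$. Then $\mathtt{fa}(s,s')$ has type $B$ if $s$ has type $B/A$, and $\mathtt{ba}(s',s)$ has type $B$ if $s$ has type $A\backslash B$. The structures of type $t$ are the *sentences*, and they form $\mathrm{FL}(G)$.

Every structure consists of a *head* symbol applied to a sequence of arguments, each in the forward or backward direction. Likewise a type takes a sequence of arguments and ends in a primitive type. The number of these arguments is its *arity*, $\mathrm{ar}(T)$. The types obtained by removing zero or more arguments are its *results*.

For forward application we abbreviate
$$A_1\cdots A_n\to B\;=\;(\cdots(B/A_n)\cdots)/A_1,$$
$$a(s_1,\dots,s_n)\;=\;\mathtt{fa}(\cdots\mathtt{fa}(a,s_1)\cdots,s_n).$$
Thus $a(s_1,\dots,s_n)$ has type $B$ exactly if $a$ has a lexical type $A_1\cdots A_n\to B$ such that each $s_j$ has type $A_j$. That lexical type has arity $n+\mathrm{ar}(B)$. We write $A^n$ for $n$ copies of $A$, and $w_n$ for $a(a,\dots,a)$ with $n$ arguments.

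Grammars are stored with common subtypes shared, as is usual in unification. A grammar is a nondeterministic tree automaton whose states are its subtypes. Hence membership in $\mathrm{FL}(G)$ is decidable in polynomial time, and inclusion is decidable in exponential time by the subset construction.

**Proposition 4** *Let $G$ cover a nonempty set $L$ whose members have at most $\ell$ symbol occurrences each. Then there is a $G'$ with $L\subseteq\mathrm{FL}(G')\subseteq\mathrm{FL}(G)$ and $|G'|_c\le|G|_c$ for all $c$, which uses only symbols of $L$ and has at most $\ell|G'|$ subtypes. If $L$ is finite, we may also require $|G'|\le\|L\|$.*

**Proof:** Fix a derivation for each member of $L$, and delete the assignments that none of them uses. Let $V$ be the set of types labelling nodes of these derivations. Each is obtained from a remaining lexical type by removing fewer than $\ell$ arguments.

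Define $h$ on $V$ as follows. Put $h(t)=t$. If $A,B\in V$, put $h(B/A)=h(B)/h(A)$ and $h(A\backslash B)=h(A)\backslash h(B)$. Send every other $T\in V$ to a new primitive type $p_T$. Let $G'$ be the image of the remaining assignments.

The map $h$ preserves the chosen derivations, so $G'$ covers $L$. The substitution $p_T\mapsto T$ inverts $h$ and turns derivations in $G'$ into derivations in $G$. All subtypes of $G'$ lie in $h(V)$, which gives the bounds. □

Call a grammar *small for $D$* if it uses only symbols of $D$ and has at most $\|D\|$ assignments and $\|D\|^2$ subtypes. Up to renaming of primitive types, small grammars have descriptions of polynomial length.

## 3 The Classes of Grammars

The classes in Subsections 3.1 and 3.2 derive from (Buszkowski and Penn, 1990) and (Kanazawa, 1998).

### 3.1 k-Valued Grammars

The *value* of $G$ is $\max_c|G|_c$. The class $\mathcal G_{k\text{-valued}}$ consists of the grammars of value at most $k$. We need its finite elasticity.

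**Proposition 5** (Kanazawa, 1998) *Fix $k$ and a finite alphabet. There are no infinite sequences of structures $s_0,s_1,\dots$ and of $k$-valued grammars $G_1,G_2,\dots$ such that every $\mathrm{FL}(G_i)$ contains $s_0,\dots,s_{i-1}$ but not $s_i$.*

A *uniform* learning function receives $k$, in unary, as an extra input. For every $k$ it must learn $\mathcal G_{k\text{-valued}}$ under the stated constraints. This is the setting of Proposition 12 of (Costa Florêncio, 2000).

### 3.2 Least-Valued, Least Cardinality and Minimal Grammars

Let $G'\prec G$ have one of three meanings:

1. $G'$ has smaller value than $G$;
2. $|G'|<|G|$;
3. $|G'|_c\le|G|_c$ for all $c$, with strict inequality for some $c$.

A grammar $G$ is *least for $L$* if it covers $L$ and no $G'\prec G$ does. The grammars that are least for their own languages form $\mathcal G_{\text{least-valued}}$, $\mathcal G_{\text{least-card}}$ and $\mathcal G_{\text{minimal}}$, respectively.

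A grammar that is least for a sample is least for every larger set it covers, and so belongs to the class. A member of the class need not be least for each sample it covers. The following constraint is therefore stronger than prudence.

**Definition 6 (Frugal Learning)** *A learning function for one of these three classes is* frugal *if $\varphi(\sigma)$ is always least for $\mathrm{rng}(\sigma)$.*

Kanazawa's functions for $\mathcal G_{\text{least-valued}}$ and $\mathcal G_{\text{least-card}}$ are frugal.

### 3.3 Tight Grammars

Call $G$ *tight* if every $G'$ covering $\mathrm{FL}(G)$ satisfies $|G'|_c\ge|G|_c$ for all $c$. Tight grammars belong to all three classes of Subsection 3.2.

The *frame* of a structure is its head together with the sequence of directions of its arguments. In a derivation of a sentence, the type of the head has exactly that sequence of directions. So sentences with different frames need different assignments.

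**Proposition 7** *A tight grammar covering a given sample $D$ can be computed in polynomial time.*

**Proof:** Give type $t$ to every member of $D$ and to every argument inside it. This determines a type for each symbol occurrence. Let $G$ be the resulting grammar. It is Buszkowski and Penn's general form with $t$ substituted for every variable, and it covers $D$.

Every lexical type ends in $t$ and has only $t$ as arguments, so it is determined by its directions. Using a member of $D$ for all arguments, each assignment heads a sentence. Distinct assignments give distinct frames, so $G$ is tight. □

For conservative learning we will need a tight grammar with only short sentences.

**Proposition 8** *Let $n=\|D\|$. One can compute in polynomial time a tight grammar $H$ over the symbols of $D$ that covers $D$, has at most $n+2$ assignments, and has no sentence with more than $(n^2+1)^2$ symbol occurrences.*

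**Proof:** Give each member of $D$ the empty *address*. If a structure at address $p$ has frame $F$, give its $j$th argument the address $(p,F,j)$. Number the distinct addresses from $0$ to at most $n-1$, with $0$ for the empty address, and identify them with their numbers.

Take a symbol $a$ of $D$ and a primitive type $e\ne t$. Put
$$P=n^2,\qquad Y=e^P\to t,\qquad B_0=t,\qquad B_p=Y\,e^{pn-1}\to t\quad(p>0).$$
For each frame $F$ found at an address $p$, assign to its head the type that takes the arguments $B_{(p,F,1)},B_{(p,F,2)},\dots$ in the directions of $F$ and yields $B_p$. The arity of this type lies between $pn$ and $pn+n-1<P$. Finally, assign to $a$ the types $Y$ and $Y^{P+1}\to e$. The resulting grammar $H$ covers $D$, and $|H|\le n+2$.

The only structure of type $Y$ is $a$, so the only one of type $e$ is $w_{P+1}$. For $p>0$, the position of the argument $Y$ shows that $B_p$ is a result only of the lexical types made for address $p$. By induction, a structure of type $B_p$ has at most one symbol occurrence for each address at or below $p$. A sentence thus has at most $P$ arguments, each of size at most $P+2$. This gives the size bound.

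Every argument type is the type of some structure, so every assignment whose type ends in $t$ heads a sentence. These sentences have distinct frames, since arity determines the address or singles out $Y$. All of them have at most $P$ arguments. The sentence obtained from $Y$ contains $w_{P+1}$, so a grammar covering $\mathrm{FL}(H)$ needs one further type for $a$, of arity greater than $P$. Hence $H$ is tight. □

## 4 The Proofs

We first sketch the exponential lower bound. A sample and a bound $k$ will force all types of the symbol $a$ except one, for which there are exactly two options. The two resulting languages will be strictly nested, so a conservative function has to choose the smaller one. Which one is smaller will encode an instance of a problem in EXPTIME.

The main obstacle is forcing the types. With a single symbol, a grammar might spend one extra type on merging two categories and thereby save many others. We prevent this by repeating every requirement at many widely separated arities.

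### 4.1 Forcing Types with One Symbol

Suppose we are given a finite set $C$ of *constants*, positive integers $M$ and $m$, and a set $I_c\subseteq\{0,\dots,M-1\}$ for each $c\in C$. Put $R=(m+1)(m+2)$ and $J=|C|R$. Number the pairs $(c,r)$ with $c\in C$ and $1\le r\le R$ by $j=1,\dots,J$, and put
$$N(c,r)=M(j+2Jj^2).$$

These numbers are distinct, and each nonzero difference arises from at most one ordered pair of them. Indeed, the number $(j-j')+2J(j^2-j'^2)$ determines $j-j'$ by reduction modulo $2J$, and then determines $j+j'$. This is a standard construction of a Sidon set; compare (Erdős and Turán, 1941). Define
$$\Lambda=\{N(c,r)+i \mid c\in C,\ 1\le r\le R,\ i\in I_c\},\qquad w(c,r)=w_{N(c,r)}.$$

For a sequence of constants $\gamma=c_1\cdots c_n$, $n\ge0$, let
$$D(\gamma)=\{a(w(c_1,r),\dots,w(c_n,r))\mid 1\le r\le R\}.$$
A lexical type $B_1\cdots B_n\to t$ of $a$ is *frequent for $\gamma$* if each $B_j$ is a type of $w(c_j,r)$ for at least $m+2$ values of $r$.

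**Proposition 9** *Suppose that $|H|_a\le|\Lambda|+m$ and that $H$ assigns to $a$ a type of each arity in $\Lambda$.*

*(a) If $H$ covers $D(\gamma)$, then some type is frequent for $\gamma$.*

*(b) For each $\lambda\in\Lambda$ choose any lexical type $T_\lambda$ of $a$ of arity $\lambda$, and call these the* main *types. If $B_1\cdots B_n\to t$ is frequent for $c_1\cdots c_n$, then for each $j$ we have $\mathrm{ar}(B_j)\in I_{c_j}$, and $B_j$ is a result of $T_{N(c_j,r)+\mathrm{ar}(B_j)}$ for some $r$.*

**Proof:** (a) At most $m+1$ types of $a$ share an arity. One of them must therefore serve as the type of the head for at least $m+2$ of the $R$ values of $r$.

(b) Write $B=B_j$ and $c=c_j$. For $m+2$ values of $r$, the type $B$ is a result of a lexical type of arity $N(c,r)+\mathrm{ar}(B)$. These types are distinct, and at most $m$ types of $a$ are not main, so at least two of them are main.

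For each of these two values of $r$ we have $N(c,r)+\mathrm{ar}(B)=N(c',r')+i$ for some $c'$, $r'$ and $i\in I_{c'}$. Since $0\le i<M$,
$$N(c',r')-N(c,r)=M\lfloor\mathrm{ar}(B)/M\rfloor.$$
Two different pairs have this difference, so it is zero. Hence $(c',r')=(c,r)$ and $\mathrm{ar}(B)=i\in I_c$. □

### 4.2 The Exponential Lower Bound

**Proposition 10** (Seidl, 1990; see also Comon et al., 2007, Section 1.7) *Deciding whether a nondeterministic finite tree automaton accepts every tree over its ranked alphabet is EXPTIME-complete under polynomial-time many-one reductions.*

We use bottom-up automata over one binary symbol $f$ and a set of constants. Their transitions are written $c\Rightarrow q$ and $f(q',q'')\Rightarrow q$. Such an automaton is *full* if it accepts every tree over its alphabet that is not a single constant.

**Corollary 11** *Let $Z\in\mathrm{EXPTIME}$. From an instance $x$ one can compute in polynomial time automata $\mathcal A_0,\mathcal A_1$, with disjoint sets of states and disjoint sets of constants $\Delta_0,\Delta_1$, such that:*

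1. *$\mathcal A_1$ is full iff $x\in Z$, and $\mathcal A_0$ is full iff $x\notin Z$;*
2. *each $\Delta_b$ contains two constants $d_b,d'_b$ that reach no common state of $\mathcal A_b$.*

**Proof:** EXPTIME is closed under complement. Apply Proposition 10 to $Z$ and to its complement, and transform each automaton in three steps.

First, encode $g(\theta_1,\dots,\theta_n)$ recursively as $f(\cdots f(g,\theta_1)\cdots,\theta_n)$, using new states for partly executed transitions. The binary trees that are not encodings are recognized by a deterministic automaton that counts missing arguments. Take the union with that automaton. This preserves both universality and its failure.

Second, if some constant is rejected, replace the automaton by one that accepts nothing. The automaton is now full exactly if the original was universal.

Third, make two copies of each state and each constant. Let the $i$th copy of a constant reach only the $i$th copies of its states. Let binary transitions and acceptance ignore the distinction. A tree is accepted exactly if its projection was, and the two copies of any constant satisfy condition 2. Renaming gives disjointness. □

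**Proposition 12** *From $\mathcal A_0,\mathcal A_1$ one can compute in polynomial time a sample $D$, a number $k$ and two grammars $G_0,G_1$. These use only the symbol $a$ and forward application, and satisfy the following.*

*(a) Both $G_0$ and $G_1$ have $k$ assignments and cover $D$.*

*(b) If any grammar $H$ covers $D$ and $|H|_a\le k$, then its assignments to $a$ are exactly those of $G_0$ or those of $G_1$.*

*(c) If $\mathcal A_b$ is the full automaton, then $\mathrm{FL}(G_b)\subsetneq\mathrm{FL}(G_{1-b})$.*

**Proof:** *The grammars.* Form an automaton $\mathcal B$ from $\mathcal A_0$ and $\mathcal A_1$ by adding states $u_0,u_1,z_0,z_1$, a constant $\diamond$, and for $b=0,1$ the transitions
$$c\Rightarrow u_b\ \ (c\in\Delta_b),\qquad f(u_b,u_b)\Rightarrow u_b,\qquad f(u_b,u_b)\Rightarrow z_b,\qquad \diamond\Rightarrow z_b.$$
For each state $q$ of $\mathcal A_0$ or $\mathcal A_1$, add also a constant $c_q$ with the single transition $c_q\Rightarrow q$. The trees reaching $z_b$ are $\diamond$ and the non-constant trees over $\Delta_b$.

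Identify the states of $\mathcal B$ with $1,\dots,p$, and put
$$\Gamma=t\to t,\qquad [q]=\Gamma\,t^q\to t.$$
The types $t,\Gamma,[1],\dots,[p]$ have arities $0,1,2,\dots,p+1$.

Let $C$ consist of the constants of $\mathcal B$ and two more, $c_t$ and $c_\Gamma$. Put $S(c_t)=\{t\}$, $S(c_\Gamma)=\{\Gamma\}$, and $S(c)=\{[q]\mid c\Rightarrow q\}$ for every other $c$. We call $c_t$, $c_\Gamma$ and $c_q$ the *names* of $t$, $\Gamma$ and $[q]$.

Both grammars assign to $a$ the following types:

1. the *long* types $t^{N(c,r)}\to B$, for $c\in C$, $B\in S(c)$ and $1\le r\le R$;
2. $t$;
3. $[q]\to t$, for each final state $q$ of $\mathcal A_0$ or $\mathcal A_1$;
4. $[q'][q'']\to[q]$, for each transition $f(q',q'')\Rightarrow q$ of $\mathcal A_0$ or $\mathcal A_1$;
5. $[u_b][u_b]\to[y]$, for $b\in\{0,1\}$ and $y\in\{u_b,z_b\}$.

The grammar $G_b$ has one further type, $X_b=[z_b]\to t$.

The parameters of Subsection 4.1 are $I_c=\{\mathrm{ar}(B)\mid B\in S(c)\}$, $M=p+4$, and $m$ equal to one plus the number of types in items 2–5. There is exactly one long type of each arity in $\Lambda$, and all other types have arity below $M$. Put $k=|\Lambda|+m$.

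*The sample.* Let $D$ be the union of the sets $D(\gamma)$ for the following sequences $\gamma$:

- for each type in items 1–4, written out as $A_1\cdots A_n\to t$, the sequence of names of $A_1,\dots,A_n$;
- for each type in item 5, the sequences $d_b\,d_b\,c_\Gamma\,(c_t)^y$ and $d'_b\,d'_b\,c_\Gamma\,(c_t)^y$;
- the one-element sequence $\diamond$.

All numbers involved are polynomially bounded, so the construction takes polynomial time.

*Part (a).* In either grammar $a$ has type $t$, so $w(c,r)$ has every type in $S(c)$. Each $D(\gamma)$ is therefore derived with the type that $\gamma$ was made from. The set $D(\diamond)$ is derived with either $X_0$ or $X_1$.

*Part (b).* For each $\lambda\in\Lambda$ the sample contains a sentence with $\lambda$ arguments, so Proposition 9 applies to $H$. Choose the main type $T_\lambda$ to be frequent for the sequence made from the long type of arity $\lambda$. Every main type then ends in $t$.

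We claim that, in any frequent type, an argument $B$ in the position of a constant $c$ belongs to $S(c)$. This follows from three uses of Proposition 9(b).

- If $c=c_t$, then $B$ has arity $0$ and is a result of a main type, so $B=t$.
- The sequence made from $t^{N(c_\Gamma,r)}\to\Gamma$ contains only $c_t$. By the first case, the main type of that arity is this long type. So if $c=c_\Gamma$, then $B=\Gamma$.
- Long types have only $t$ and $\Gamma$ as arguments. By the first two cases, every $T_\lambda$ is the long type of arity $\lambda$. For arbitrary $c$, the type $B$ is then a result of some $t^{N(c,r)}\to B'$ with $B'\in S(c)$ and $\mathrm{ar}(B')=\mathrm{ar}(B)$. Hence $B=B'$.

For a name $c$ the set $S(c)$ is a singleton. So, by Proposition 9(a), $H$ contains all types in items 1–4. It also contains $X_0$ or $X_1$, and a type of the form $BB'\to[y]$ for each of the four new states $y$. These five types differ from each other and from those in items 1–4.

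We have found $k$ types, so there are no others. In particular there is only one type of the form $BB'\to[y]$ for $y\in\{u_b,z_b\}$, and it must be frequent for both sequences made for $y$. Therefore
$$B,B'\in S(d_b)\cap S(d'_b)=\{[u_b]\}.$$

*Part (c).* Let $G$ be either grammar. Say that $a(s_1,\dots,s_n)$ *encodes* the constant $c$ in $G$ if $n=N(c,r)$ for some $r$ and all $s_j$ have type $t$. Say that $a(s',s'')$ encodes $f(\theta',\theta'')$ if $s'$ and $s''$ encode $\theta'$ and $\theta''$. The numbers $N(c,r)$ are distinct and exceed $2$, so a structure encodes at most one tree.

The type $\Gamma$ occurs at most once among the arguments of a lexical type. Its position shows that the lexical types with result $[q]$ are exactly those made from transitions of $\mathcal B$ into $q$. By induction:

$(*)$ A structure has type $[q]$ in $G$ iff it encodes, in $G$, a tree on which $\mathcal B$ can reach $q$.

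Let $\mathcal A_b$ be full. We first show that if $s$ has type $[z_b]$ in $G_{1-b}$, then $a(s)$ is a sentence of $G_{1-b}$. If $s$ encodes $\diamond$, it also has type $[z_{1-b}]$, and $X_{1-b}$ applies. Otherwise it encodes a non-constant tree over $\Delta_b$. That tree is accepted by $\mathcal A_b$, so a type from item 3 applies.

It follows that a structure with a type $B\ne X_b$ in $G_b$ has type $B$ in $G_{1-b}$. Use induction on the structure. No lexical type has $X_b$ as an argument, so the induction hypothesis applies to all arguments. If the head has a type other than $X_b$, that type is available in $G_{1-b}$. If it has type $X_b$, then $B=t$ and the previous paragraph applies. Thus $\mathrm{FL}(G_b)\subseteq\mathrm{FL}(G_{1-b})$.

Finally, $\mathcal A_{1-b}$ rejects some non-constant tree $\theta$ over $\Delta_{1-b}$. Let $s$ encode $\theta$, with $w(c,1)$ for each leaf $c$. Then $a(s)\in\mathrm{FL}(G_{1-b})$, by $X_{1-b}$. The lexical types of arity $1$ in $G_b$ are $X_b$ and those of item 3. But $\theta$ reaches neither $z_b$ nor a final state of either automaton. By $(*)$, $a(s)\notin\mathrm{FL}(G_b)$. □

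**Proposition 13** *Over every nonempty alphabet, the following tasks are EXPTIME-hard:*

1. *uniform admissible conservative learning of the classes $\mathcal G_{k\text{-valued}}$;*
2. *frugal admissible conservative learning of $\mathcal G_{\text{least-valued}}$, $\mathcal G_{\text{least-card}}$ or $\mathcal G_{\text{minimal}}$.*

*There is a $\delta>0$ such that none of them can be performed with update-time $O(2^{n^\delta})$ on inputs of size $n$.*

**Proof:** Present the sample $D$ of Proposition 12, together with $k$ in the first case, and let $H$ be the conjecture.

In the first case $|H|_a\le k$ by prudence. In the second case Proposition 12(b) shows that $G_0$ and $G_1$ are least for $D$, so they belong to the class. If $|H|_a>k$, then $G_0\prec H$ in all three senses, contrary to frugality.

In both cases, then, $H$ assigns to $a$ the types of $G_0$ or of $G_1$. Let $\mathcal A_b$ be full. If $H$ contained $G_{1-b}$, we would have $D\subseteq\mathrm{FL}(G_b)\subsetneq\mathrm{FL}(H)$, contrary to Proposition 3. Hence $x\in Z$ exactly if $H$ assigns $X_1$ to $a$.

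By the time hierarchy theorem we can choose $Z\notin\mathrm{DTIME}(2^n)$. For some $d$ and all long $x$, the input built from $x$ has size at most $|x|^d$. With $\delta=1/(2d)$, the stated update-time would decide $Z$ in time $2^{O(\sqrt{|x|})}$, which is impossible. □

At the end of Section 4 of (Costa Florêncio, 2000) it was asked whether one can verify in polynomial time that a conjecture is justified. If justified means descriptive, as it must for a conservative function, the answer is no.

**Corollary 14** *Given $k$, $D$ and $G$, deciding whether $G$ is descriptive of $D$ in $\mathcal G_{k\text{-valued}}$ is EXPTIME-complete.*

**Proof:** In Proposition 12, $G_1$ is descriptive of $D$ exactly if $\mathcal A_1$ is full. For the upper bound, Proposition 4 shows that it suffices to compare $G$ with the $k$-valued grammars that are small for $D$. □

### 4.3 The Matching Upper Bound

The next proof is Kanazawa's construction, restricted to small grammars.

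**Proposition 15** *Task 1 of Proposition 13 can be performed with update-time $2^{n^{O(1)}}$, and so can task 2 for $\mathcal G_{\text{least-valued}}$ and $\mathcal G_{\text{least-card}}$. These tasks are therefore EXPTIME-complete.*

**Proof:** Keep the current conjecture as long as it covers the data $D$. When a new one is needed, call a grammar a *candidate* if it is small for $D$, covers $D$, and is $k$-valued or least for $D$, according to the task. Choose a candidate whose language is minimal under inclusion.

By Proposition 4, candidates exist whenever $D$ comes from the class, and leastness need only be tested against small grammars. There are exponentially many of these, and each inclusion test takes exponential time.

Consider a text for a member $G^*$ of the class. All conjectures use only symbols of $G^*$, and their value is at most $k$ or $|G^*|$, according to the task. By Proposition 5 there is a last conjecture $G$, chosen for some sample $D$. It covers $\mathrm{FL}(G^*)$.

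In task 2 we have $G\not\prec G^*$, since $G^*$ is least for its language. Both orders compare integers, so $G^*$ is least for $D$ as well. In either task, Proposition 4 now yields a candidate $G'$ with
$$\mathrm{FL}(G')\subseteq\mathrm{FL}(G^*)\subseteq\mathrm{FL}(G).$$
The choice of $G$ forces equality. □

**Corollary 16 (Of the proof)** *If* P = NP, *then for each fixed $k$ the class $\mathcal G_{k\text{-valued}}$ has an admissible conservative function with polynomial update-time.*

**Proof:** The set of types of a structure is determined by its head, its number of arguments, and the subset of the head's lexical types that accept those arguments. For fixed $k$ the subset construction therefore reaches polynomially many states, and inclusion is decidable in polynomial time. Being a candidate with minimal language is then a coNP property. If P = NP, prefix search finds such a candidate in polynomial time. □

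An unconditional lower bound of our kind for fixed $k$ would thus separate P from NP.

### 4.4 Learning without Conservatism

The following is the postponement argument of (Pitt, 1989), supplied with an interim conjecture. Compare (Case and Kötzing, 2009).

**Proposition 17** *Let $\psi$ be a computable admissible function for $\mathcal G$. Let $F$ be a polynomial-time algorithm that returns a member of $\mathcal G$ covering a given sample whenever there is one. Then $\mathcal G$ has an admissible function with polynomial update-time.*

*It can be taken frugal if $\psi$ and $F$ return grammars least for their data. It can be taken conservative if they return descriptive grammars.*

**Proof:** On input $\sigma$, spend $\|\sigma\|$ steps running $\psi$ on the initial segments of $\sigma$, in order of length. If some output was obtained and the last one covers $\mathrm{rng}(\sigma)$, return it. Otherwise return $F(\mathrm{rng}(\sigma))$. On a text from the class, this function $\varphi$ returns the final conjecture of $\psi$ from some point on. So it is admissible.

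Suppose a grammar covers $D$. If it is least for a subset of $D$, it is least for $D$, and if it is descriptive of a subset of $D$, it is descriptive of $D$. Hence $\varphi$ inherits either property.

In the descriptive case, modify $\varphi$ to keep its conjecture until the data contradict it, and only then to adopt $\varphi(\sigma)$. There are finitely many changes, since any sufficiently late change adopts a correct grammar. The last conjecture covers the target language and is descriptive of a subset of it, so it is correct. □

**Corollary 18** *The classes $\mathcal G_{\text{least-valued}}$ and $\mathcal G_{\text{least-card}}$ have admissible functions with polynomial update-time. So does $\mathcal G_{\text{minimal}}$, provided it has a computable admissible function at all.*

**Proof:** Take $F$ from Proposition 7. For the first two classes take $\psi$ from Proposition 15. □

Corollaries 13 and 14 of (Costa Florêncio, 2000) assert that every admissible function for the first two classes is NP-hard. Read literally, they would now imply P = NP. The same holds for Proposition 15 of that paper, under the proviso above. The argument there needs the conjecture to be least for the sample, whereas prudence only makes it least for its own language. Proposition 20 below confirms all three statements for frugal functions, which include Kanazawa's, and for conservative ones.

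**Corollary 19** *If* P = NP, *then the tasks of Proposition 15 can be performed with polynomial update-time once conservatism is dropped.*

**Proof:** If P = NP, one can find in polynomial time a small grammar that covers $D$ and is $k$-valued, or least for $D$. Apply Proposition 17, whose construction is uniform in $k$. □

### 4.5 Conservatism without Frugality

It remains to treat conservative functions that may conjecture grammars that are not least for the data. As in (Costa Florêncio, 2000), we reduce from vertex cover. The new point is that the sample is itself a language of the class, so a conservative function must generate it exactly.

**Proposition 20** *Over every nonempty alphabet, an admissible function for $\mathcal G_{\text{least-valued}}$, $\mathcal G_{\text{least-card}}$ or $\mathcal G_{\text{minimal}}$ is NP-hard to compute if it is conservative or frugal.*

**Proof:** Take a graph with vertices $1,\dots,\nu$ and at least one edge. Let $\tau$ be the least size of a vertex cover. In Subsection 4.1, let $C$ be the set of edges, let $I_c$ be the set of endpoints of $c$, and put $M=m=\nu+2$. The sample
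$$D=\{w_{\nu+1}\}\cup\{w_\lambda\mid\lambda\in\Lambda\}\cup\bigcup_{c\in C}D(c)$$
is computable in polynomial time.

Let $W$ be a vertex cover of size $\tau$. With $e\ne t$ primitive, put $Y=e^{\nu+1}\to t$, and $Q_v=Y\,e^{v-1}\to t$ for each vertex $v$. Let $G_W$ assign to $a$ the types
$$e,\qquad Y,\qquad e^{N(c,r)}\to Q_v\ \ (c\in C,\ v\in I_c,\ 1\le r\le R),\qquad Q_v\to t\ \ (v\in W).$$
There are $|\Lambda|+2+\tau$ of these. Only $a$ has type $e$ or $Y$. The structures of type $Q_v$ are the $w(c,r)$ with $v\in I_c$. Since $W$ meets every edge, $\mathrm{FL}(G_W)=D$.

We claim that every $H$ covering $D$ has $|H|_a\ge|\Lambda|+2+\tau$. We may assume $|H|_a\le|\Lambda|+m$. Take as main type $T_\lambda$ the type of the head in a derivation of $w_\lambda$. The sentence $w_{\nu+1}$ requires another type. All arguments of these $|\Lambda|+1$ types are lexical types of $a$.

By Proposition 9, each edge $c$ has a frequent type $B_c\to t$, where $\mathrm{ar}(B_c)$ is an endpoint of $c$ and $B_c$ is a result of a main type. The numbers $\mathrm{ar}(B_c)$ form a vertex cover, so there are at least $\tau$ such types. They have arity $1$ and so have not yet been counted. Since $\mathrm{ar}(B_c)\ge1$, each of them properly contains a lexical type of $a$.

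All $|\Lambda|+1+\tau$ types counted thus properly contain a lexical type of $a$. A shortest lexical type of $a$ is not among them, which proves the claim. In particular $G_W$ is tight.

Let $H$ be the conjecture on $D$. If the function is frugal, $H$ is least for $D$. If it is conservative, Proposition 3 gives $\mathrm{FL}(H)=D$, and by prudence $H$ is again least for $D$. So $G_W\not\prec H$, and $\tau=|H|_a-|\Lambda|-2$. □

**Proposition 21** *Each of $\mathcal G_{\text{least-valued}}$ and $\mathcal G_{\text{least-card}}$ has an admissible conservative function with polynomial update-time if and only if* P = NP.

**Proof:** Proposition 20 gives one direction. For the other, assume P = NP. Let $\mathcal G$ be either class, and let $\mu$ be value or cardinality accordingly. By Propositions 3, 15 and 17, it suffices to find a descriptive grammar for a sample $D$ in polynomial time.

Let $n=\|D\|$ and $\ell=(n^2+1)^2$, and take $H$ from Proposition 8. Call a grammar *short* if it uses only symbols of $D$ and has at most $n(n+2)$ assignments and $\ell n(n+2)$ subtypes.

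If $D\subseteq L\subseteq\mathrm{FL}(H)$, then any grammar least for $L$ has measure at most $\mu(H)\le n+2$. Applying Proposition 4 to such a grammar gives two facts.

- Every language of the class between $D$ and $\mathrm{FL}(H)$ is generated by a short member of $\mathcal G$.
- A grammar $G$ with $D\subseteq\mathrm{FL}(G)\subseteq\mathrm{FL}(H)$ lies outside $\mathcal G$ exactly if some short $G'$ with $\mu(G')<\mu(G)$ covers $\mathrm{FL}(G)$.

We seek a short $G\in\mathcal G$ with $D\subseteq\mathrm{FL}(G)\subseteq\mathrm{FL}(H)$ whose language is minimal among those of such grammars. One exists, because $H\in\mathcal G$ and $\mathrm{FL}(H)$ is finite. By the first fact it is descriptive of $D$.

One can test in polynomial time whether a grammar has a sentence of size greater than $\ell$: compute for each subtype the set of sizes of its structures, truncated at $\ell+1$. For a grammar with no such sentence, inclusion of its language in that of another grammar is a coNP property. Together with the second fact, this places the condition on $G$ in the polynomial hierarchy. Since P = NP, prefix search finds $G$ in polynomial time. □

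## 5 Conclusion and Further Research

We have shown that conservatism changes the complexity of learning categorial grammars from structures. Fitting a $k$-valued grammar to a sample is a search problem in NP, while choosing a descriptive one is EXPTIME-complete. This remains so when there are only two grammars to choose from and they differ in one assignment. Consequently Kanazawa's conservative functions for the least-valued and least cardinality grammars have no polynomial-time implementation, and neither do his conservative $k$-valued functions taken uniformly in $k$.

For the least-valued and least cardinality classes, consistency and prudence alone cause no hardness. Adding either frugality or conservatism makes polynomial update-time equivalent to P = NP, and adding both makes it impossible. The fast functions of Corollary 18 postpone their work, and no bound is claimed on the amount of data they need.

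Two questions remain. First, Proposition 13 uses prudence as defined in (Costa Florêncio, 2000): the conjectured grammar must belong to the class. If only its language had to, a learner could answer our samples with a grammar for $\mathrm{FL}(G_0)\cap\mathrm{FL}(G_1)$, and we do not know the complexity of that weaker task. Second, the proofs of Corollary 16 and Proposition 21 place two search problems in the polynomial hierarchy without determining their exact level.
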